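# On the optimal regret of collaborative linear bandits with arbitrary populations

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative personalized linear bandits, $m$ agents play $n$ rounds in parallel, each with its own parameter in $\mathbb R^d$ drawn from an unknown population. For isotropic Gaussian populations and unit-ball actions, the optimal regret is known to be governed by the variance. This paper treats every bounded population $P$ and every compact action set. We introduce a geometric quantity $\Psi_n(P)$ that determines the optimal regret per agent when $P$ is known. We then give a collaborative algorithm that knows only a family of populations of entropy $L$ containing $P$, and has regret of order $m\Psi_n(P)+\sqrt{Lmn}+m$. The first term is necessary for every population, and the other two are necessary in the worst case. In particular, for populations of any given shape, not knowing the mean and the heterogeneity costs at most the regret of the homogeneous problem. These statements hold for all $m$ and $n$, up to factors polynomial in $d$ and $\log(mn)$.

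## 1 Introduction

A linear bandit learner chooses actions and observes noisy inner products with an unknown parameter. When many learners face related problems, each can profit from the experience of the others.

Huang, Zhou, Yang and Diggavi [16] model this by drawing the parameters from an unknown population. For $\mathcal N(\mu,\sigma^2I)$ with known $\sigma$, unit-ball actions and $n\ge md^2$, they show that the minimax regret is, up to logarithms,
$$d\sqrt{mn}+m\min\{n\sigma\sqrt d,\ d\sqrt n\}.$$
They leave two questions open: what happens for other populations, and what happens when the heterogeneity is unknown.

Variance cannot answer the first question. Some populations of constant variance force regret $\sqrt n$ on every agent. Others, even with a continuum of agent types, allow polylogarithmic regret (Proposition 3). The general problem is therefore: **Which property of a population determines the regret, and how much does it cost to learn the population while playing?**

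The answer to the first part is a ratio of regret to squared width, averaged over the least favorable decomposition of the population.

The second part is harder. A near-optimal policy must account for gaps of size $(mn)^{-1/2}$, which no single agent can detect. It must also know whether expensive exploration pays off. Such exploration can cost $\sqrt n$ per agent, so a budget of $\sqrt{mn}$ allows only about $\sqrt m$ agents to try it. Finally, all agents share one clock, so none can wait for the others to finish. Our algorithm meets these constraints by ordering measurements by price and learning about each price from a number of agents inversely proportional to it.

### Our Contributions

- **Regret characterization.** One quantity $\Psi_n(P)$ characterizes the Bayesian regret of linear bandits for every bounded prior, action set and horizon, up to factors polynomial in $d$ and $\log n$.
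- **Information-theoretic lower bound.** Every agent pays at least $\Psi_n(P)/(17d)$, whatever the number of collaborators. Learning a population from a family of entropy $L$ can cost a further $\sqrt{Lmn}$.
- **Matching algorithm.** Collaborative Exploration by Price (CEP) attains these rates in $m$, $n$ and $L$, for parametric and nonparametric families. It needs no density, separation or curvature assumption.

The dependence on $d$ is not sharp, and in the isotropic Gaussian case [16] has the better dependence. CEP is not claimed to be computationally efficient.

### 1.1 Related Work

Collaborative bandits have mostly been studied one structure at a time: bounded dissimilarity [10, 24], clusters [12, 13], shared subspaces [25], and Gaussian hierarchies [15, 16]. Bayesian regret has likewise been analyzed for particular combinations of priors and action sets [4, 17, 19, 23]. Our ratio is related to the information ratio [20] and to the decision-estimation coefficient [11]. Those provide general upper bounds and minimax bounds. To our knowledge, a two-sided bound for every individual prior in linear bandits is new.

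The closest work is [16]. Its lower bound couples parameters so that each marginally follows the population. The quantity $\Psi_n$ optimizes over all such couplings, and our upper bound shows that this method is nearly tight for every population.

The closest results on learning a prior concern tasks that arrive one after another. Bastani, Simchi-Levi and Zhu [7] obtain a square-root learning cost for Gaussian priors, measured against Thompson sampling. Simchowitz et al. [22] allow general priors and bound the loss per task by about $n^2$ times the total variation error of the prior. Here the tasks are simultaneous, the benchmark is the optimal policy, and the population need not be learnable in total variation. Empirical Bayes estimation after adaptive experiments is studied in [3].

The algorithm borrows determinant doubling [1], greedy choice of measurements [9], inverse gap weighting with offline estimation [2, 21], reweighted spanners [5, 26], layer-by-layer learning [18], and multilevel sampling [14].

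## 2 Problem Formulation

Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal A\subseteq\mathcal B$ be a nonempty compact action set. A *population* is a probability measure $P$ on $\mathcal B$. The parameters $\theta_1,\dots,\theta_m$ are drawn independently from $P$.

In round $s\in[n]$, every agent $i$ plays $x_{i,s}\in\mathcal A$ and receives $\langle x_{i,s},\theta_i\rangle$ plus independent $\mathcal N(0,1)$ noise. Actions may depend on all agents' observations from earlier rounds.

**Definition 1 (Joint Bayesian regret).** With $\Delta_\theta(x)=\max_{x'\in\mathcal A}\langle x'-x,\theta\rangle$, the regret of a policy $\pi$ is
$$R_{m,n}(\pi,P)=\mathbb E\sum_{i=1}^m\sum_{s=1}^n\Delta_{\theta_i}(x_{i,s}).$$
The optimal single-agent regret with known population is $B_n(P)=\inf_\pi R_{1,n}(\pi,P)$.

**Definition 2 (Effective heterogeneity).** For a probability measure $\nu$ on $\mathcal B$, let
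$$\Delta_\nu(x)=\int\Delta_\theta(x)\,d\nu(\theta),\qquad w_\nu(x)=\max_{\theta,\theta'\in\operatorname{supp}\nu}\langle x,\theta-\theta'\rangle .$$
Define
$$\psi_n(\nu)=\min_{x\in\mathcal A}\frac{\Delta_\nu(x)}{1/n+w_\nu(x)^2},\qquad 
\Psi_n(P)=\sup_Z\ \mathbb E\,\psi_n\big(\operatorname{Law}(\theta\mid Z)\big).$$
The supremum is over all *hints*, meaning random variables $Z$ jointly distributed with $\theta\sim P$.

Playing $x$ for about $(1/n+w_\nu(x)^2)^{-1}$ rounds either narrows the support or uses up the horizon. Thus $\psi_n$ is the cost of the cheapest step of progress, and $\Psi_n$ is its concave envelope.

**Knowledge of the population.** The learner is given a finite list $\mathcal Q$ of populations and a tolerance $\varepsilon\ge0$. The true $P$ lies within Wasserstein distance $W_2\le\varepsilon$ of some member of $\mathcal Q$. We write $L=1+\log|\mathcal Q|$. Any family of populations is covered by taking $\mathcal Q$ to be an $\varepsilon$-net of it.

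**Notations.** Let $\ell=\lceil10\log_2(2dmn)\rceil$. The letter $K$ denotes a factor of the form $C(d\ell)^C$ with $C$ universal, which may change between occurrences. We write $f\lesssim g$ for $f\le Kg$. The squared Hellinger distance is $H^2=\int(\sqrt p-\sqrt q)^2$.

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Collaborative Exploration by Price

CEP runs in epochs of doubling length, and each agent holds a default action. The *price* of another action is, up to a logarithm, the expected reward lost relative to the default while measuring it accurately enough to learn something new.

In each epoch the agents build a common procedure. It makes all measurements of price at most $b$, then those of price at most $2b$, and so on. Prices depend on the population, so they are estimated from groups of agents before each step is fixed. The group used at price $b$ has size proportional to $1/b$. A final round of estimation determines, as a function of an agent's observations, the price at which it should stop.

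An agent that has exhausted price $b$ holds an action with gap about $1/b$ at most. Later improvements are therefore small, which allows the small groups at high prices to estimate their value accurately.

### 3.2 Main Results: Regret Bounds for Every Population

The following theorem combines Theorems 4 and 5 with Proposition 7.

**Theorem 1 (Characterization).** For every $\mathcal A,m,n,\mathcal Q$ and $\varepsilon$, there is a policy $\pi$ such that every $P$ within distance $\varepsilon$ of $\mathcal Q$ satisfies
$$\frac{m\Psi_n(P)}{17d}\le\inf_{\pi'}R_{m,n}(\pi',P)\le R_{m,n}(\pi,P)\lesssim m\Psi_n(P)+\sqrt{Lmn}+mn\varepsilon+m .$$
For a single agent, with $m=1$ in the definition of $\ell$, every population satisfies
$$\frac{\Psi_n(P)}{17d}\le B_n(P)\le54d^2\ell^3\,\Psi_n(P)+1 .$$

**Corollary 2.** In each row below, one policy has regret $\lesssim m\Psi_n(P)+m+\Gamma$ simultaneously for all populations in the row.

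| What is known about $P$ | Learning cost $\Gamma$ |
|---|---|
| $\theta=\mu+\Sigma\xi$, where $\xi\in\mathcal B$ has any known law, and $\mu,\Sigma$ are unknown with $\lVert\mu\rVert+\lVert\Sigma\rVert_{\rm op}\le1$ | $\sqrt{mn}$ |
| $P$ has at most $k$ atoms | $\sqrt{kmn}$ |
| Nothing | $(mn)^{(d+1)/(d+2)}$ |

Suppose $\operatorname{diam}\mathcal A\ge1$, and let $\mathcal P$ be any subfamily of the first row that contains all point masses. Then, up to a factor $K$,
$$\inf_\pi\sup_{P\in\mathcal P}R_{m,n}(\pi,P)\ \asymp\ \sqrt{mn}+m+m\sup_{P\in\mathcal P}\Psi_n(P).$$

**Regret Characterization.** The next proposition shows how $\Psi_n$ behaves.

**Proposition 3.**

(a) Every population satisfies $\Psi_n(P)\le\min\{\sqrt n,\ n\,\mathbb E\|\theta-\mathbb E\theta\|\}$.

(b) If $\mathcal A=\mathcal B$, $d\ge2$ and $P$ is rotation invariant, then $\Psi_n(P)\ge\frac14\mathbb E\min\{\sqrt n,\ n\|\theta\|\}$.

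(c) Let $\mathcal A=\mathcal B$. Suppose all $\theta,\theta'$ in the support satisfy $\|\theta\|\ge\frac12$ and $\|\theta-\theta'\|\le\lambda\big|\|\theta\|-\|\theta'\|\big|$. Then $\Psi_n(P)\le8\lambda^2$.

Parts (a) and (b) recover the three regimes of [16], up to powers of $d$. Part (c) covers populations spread along a curve on which the optimal reward identifies the agent. Such a population can have constant variance, yet within a parametric family its joint regret is $\lesssim\sqrt{mn}+m\lambda^2+m$. So for large $n$ and fixed $\lambda$, these agents attain the rate of identical agents.

**Remark 1 (Individual regret).** The lower bound holds for each agent separately. After a random relabeling of the agents, so does the upper bound divided by $m$.

**Remark 2 (Assumptions).** A support of radius $r\ge1$ costs a factor of at most $r^2$: divide the rewards by $r$ and add noise to restore unit variance. Gaussian populations are then handled by truncation. Some power of $d$ in Theorem 1 is unavoidable, because $\Psi_n\le\sqrt n$ while the Bayesian regret on the ball can have order $d\sqrt n$ [19].

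## 4 Information-Theoretic Lower Bound

**Theorem 4.**

(a) For every $\mathcal A$, $P$ and $\pi$, we have $R_{m,n}(\pi,P)\ge m\Psi_n(P)/(17d)$.

(b) For every $\mathcal A$ and $\pi$, some point mass $P$ has $R_{m,n}(\pi,P)\ge\frac18\operatorname{diam}(\mathcal A)\max\{\sqrt{mn},m\}$.

(c) Let $\mathcal A=\{e_1,e_2\}\subset\mathbb R^2$, and let $k\le m$ satisfy $4k^3\le mn$. There are $2^k$ populations, each with $m\Psi_n\le(8k^2/n)\sqrt{kmn}$, such that every policy has regret at least $\sqrt{kmn}/8$ on one of them. All lie within $W_2$-distance $\sqrt{k/(8mn)}$ of a single population.

When $n$ is large compared with $k^2$ and $m$, part (c) shows that $\sqrt{Lmn}$ is necessary in Theorem 1. Taking $\mathcal Q$ to consist of the single nearby population shows the same for $mn\varepsilon$.

The idea for (a) is to reveal the hint. Until the squared widths of the played actions sum to about $1/d$, every parameter in the support keeps a constant fraction of its likelihood. Until then, each action costs a constant fraction of its expected gap under the hint.

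## 5 Proof of Theorem 4

### 5.1 Lower bound for a known population

Fix an agent and a hint about its parameter. The other agents' parameters and noise are independent of both, so they act as internal randomness of a single-agent policy. Condition on that randomness and on the hint, and let $\nu$ be the resulting prior. It suffices to prove regret at least $\psi_n(\nu)/(17d)$.

Let $S=\operatorname{supp}\nu$ and fix $\theta_0\in S$. John's theorem for the symmetric set $\operatorname{conv}(S-S)$ gives a matrix $M$ with
$$M\mathcal B\subseteq\operatorname{conv}(S-S)\subseteq\sqrt d\,M\mathcal B.$$
Hence $\|M^\top x\|\le w_\nu(x)$, and each $\theta\in S$ equals $\theta_0+Mv$ with $\|v\|\le\sqrt d$.

Run the policy under $\theta_0$, with noise variables $g_j$. The likelihood ratio $\Lambda_s(\theta)$ after $s$ rounds satisfies
$$\log\Lambda_s(\theta)=\langle v,N_s\rangle-\tfrac12\sum_{j\le s}\langle x_j,\theta-\theta_0\rangle^2,\qquad N_s=\sum_{j\le s}g_jM^\top x_j .$$
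Let $T\le n$ be the first round with $\sum_{j\le T}(1/n+w_\nu(x_j)^2)\ge1/(4d)$. The event $\{j<T\}$ is determined before $g_j$ is drawn. Thus $N_{\min(s,T-1)}$ is a martingale with second moment at most $1/(4d)$.

By Doob's inequality, with probability at least $3/4$ we have $\|N_s\|^2\le1/d$ for all $s<T$. On this event, $\Lambda_s(\theta)\ge e^{-9/8}$ for all $s<T$ and all $\theta\in S$. Since $\Delta_\nu(x)\ge\psi_n(\nu)(1/n+w_\nu(x)^2)$, the regret is
$$\mathbb E_{\theta_0}\sum_{s\le n}\int\Lambda_{s-1}(\theta)\Delta_\theta(x_s)\,d\nu\ \ge\ \frac34e^{-9/8}\frac{\psi_n(\nu)}{4d}\ \ge\ \frac{\psi_n(\nu)}{17d}.$$

### 5.2 Lower bounds for learning the population

For (b), let $\omega=\operatorname{diam}\mathcal A$, and let $v$ be the unit direction of a diameter. Every action satisfies $\Delta_{\delta v}(x)+\Delta_{-\delta v}(x)=\delta\omega$.

Take $\delta=1/(2\sqrt{mn})$. The two transcripts have KL divergence at most $1/2$, hence total variation at most $1/2$. The two regrets therefore sum to at least $\delta\omega mn/2$. With $\delta=1$, the two regrets in the first round alone sum to $\omega m$.

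For (c), put $\delta=\frac14\sqrt{k/(mn)}\le1/(8k)$. For $\zeta\in\{\pm1\}^k$, let $P_\zeta$ be uniform on the points
$$\Big(\frac j{2k}+\zeta_j\delta,\ \frac j{2k}-\zeta_j\delta\Big),\qquad j\in[k].$$
Each $P_\zeta$ is within $\sqrt2\delta$ of the population with $\delta=0$.

A posterior with one atom has $\psi_n=0$. A posterior with several atoms has widths at least $1/(4k)$ and gaps at most $2\delta$. So $\Psi_n(P_\zeta)\le32k^2\delta$, as claimed.

Now draw $\zeta$ uniformly and reveal every agent's index $j$. Fix an agent, and condition on its index $j$ and on the other signs. The expected number of agents with this index is at most $2m/k$. The two values of $\zeta_j$ therefore give KL divergence at most $(2m/k)\cdot2n\delta^2=1/4$.

By Pinsker's inequality, the agent plays the wrong arm with probability at least $1/4$ in each round. Each mistake costs $2\delta$, so the average joint regret is at least $mn\delta/2$. ∎

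## 6 Algorithm: Collaborative Exploration by Price

Set
$$D=d\ell,\qquad G=3D\ell^3,\qquad\rho=1+\sqrt{Ln/m}+n\varepsilon .$$
We assume that $\mathcal A$ is finite and $m\ge2G$. Section 7.5 removes both assumptions. Ties are broken by a fixed order, and epochs are indexed by $t=1,2,4,\dots$.

**Probes.** To *probe* $x$ at precision $u\in(0,1]$, an agent plays $x$ for $\lceil2\ell/u\rceil\le3\ell/u$ rounds and averages the rewards. The answer is $\langle x,\theta\rangle+\xi$, where $\mathbb P(|\xi|>\sqrt u)\le2e^{-\ell}$. In the *truncated model*, $\xi$ is conditioned on $|\xi|\le\sqrt u$. The algorithm computes all laws and posteriors in this model.

**Procedures.** A *procedure* is a deterministic single-agent program. It keeps a matrix $V$, initially $I$. In epoch $t$, define
$$u(x)=\max\{x^\top V^{-1}x,\ 1/t\}.$$
If $u(x)>1/t$, the procedure may *query* $x$. This means probing $x$ at precision $u(x)$ and adding $xx^\top/u(x)$ to $V$.

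The *record* $Z$ consists of the queries, their answers, and everything computed from them. Its *cell* $S(Z)$ is the set of $\theta\in\mathcal B$ that agree with every answer to within the corresponding $\sqrt u$. The cell is closed and convex, and in the truncated model it contains the agent's parameter. Wherever a posterior mean is undefined, we use the minimum-norm point of the cell, taken to be $0$ if the cell is empty.

Epoch $t$ starts from a procedure that outputs a *default action* $x^0$ with $(x^0)^\top V^{-1}x^0\le2/t$. For $t=1$, this is the empty procedure with an arbitrary action. For any later record in the epoch, put
$$z(x)=\frac{x^0-x}{u(x)}.$$
An estimate $\hat\theta=\hat\theta(Z)\in S(Z)$ gives *estimated prices* $\hat c(x)=\langle\hat\theta,z(x)\rangle$.

**Surveys.** An *experiment* runs a procedure from scratch and then makes at most two further probes, each at some precision $u\ge1/t$. To *survey* it at scale $\gamma\ge\rho$, run it on
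$$s_\gamma=\big\lceil\lfloor m/(2G)\rfloor\,\rho/\gamma\big\rceil$$
agents who have not yet taken part in a survey. Then select $\hat Q\in\mathcal Q$ by applying the following result to the laws of the experiment's outcome.

**Fact (Robust selection [6, 8]).** Given a finite list $\mathcal R$ of laws and $s$ independent samples from an arbitrary law $R$, one can select $\hat R\in\mathcal R$ such that, with probability at least $1-e^{-\ell}$,
$$H^2(R,\hat R)\le C\Big(\min_{R'\in\mathcal R}H^2(R,R')+\frac{\log|\mathcal R|+\ell}{s}\Big),$$
where $C$ is universal.

We also use barycentric spanners [5]. Every finite subset of $\mathbb R^d$ contains $d$ elements, possibly repeated, that generate all its elements with coefficients in $[-1,1]$.

> **Algorithm 1: Calibrate a procedure at level $b$.**
>
> Let $\hat\theta(Z)$ be the minimum-norm point of $S(Z)$. Let $\gamma$ be the least of $b,2b,4b,\dots$ that is at least $56\sqrt{Dt}$. While $\gamma>b$:
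>
> 1. For each record, set $p(x)=\gamma/(\gamma+|\hat c(x)|)$. Choose $x^1,\dots,x^d$ whose vectors $\sqrt{p(x^i)}\,z(x^i)$ form a spanner of $\{\sqrt{p(x)}\,z(x):x\in\mathcal A\}$.
> 2. Survey the following experiment at scale $\gamma$. Run the procedure and draw $i\in[d]$ uniformly. With probability $p(x^i)$, probe $x^0$ and $x^i$ at precision $u(x^i)$.
> 3. Replace $\hat\theta(Z)$ by $\mathbb E_{\hat Q}[\theta\mid Z]$, and halve $\gamma$.
>
> Return the map $\hat\theta$.

The *levels* of epoch $t$ are $\rho,2\rho,\dots,b_{\max}$, where $b_{\max}$ is the first that is at least $\sqrt t$.

> **Algorithm 2: Learn the procedure of epoch $t$.**
>
> 1. For each level $b$ in increasing order, declare every record active and repeat the following $D+1$ times.
>    - Calibrate the current procedure at level $b$.
>    - Append this instruction for active records. If some $x$ has $u(x)>1/t$ and $\hat c(x)\le b$, query one such $x$. Otherwise set $x_b\in\arg\max_x\langle\hat\theta,x\rangle$ and become inactive.
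>
>    Let $Z_b$ be the record at the end of level $b$.
> 2. For each level $b>\rho$, survey the following experiment at scale $b$, obtaining $\hat Q_b$. Generate $Z_b$, and probe $x_b$ and $x_{b/2}$ at precision $1/t$. Let $Y_b$ be $t$ times the first answer minus $t$ times the second.
> 3. A *stopping rule* is a level $\tau$ such that $\{\tau\le b\}$ is determined by $Z_b$. Choose a stopping rule $\hat\tau$ that minimizes, to within $1$,
> $$\hat J(\tau)=\sum_{b>\rho}\mathbb E_{\hat Q_b}\big[\mathbf 1\{\tau\ge b\}(b-Y_b)\big].$$
> 4. Return the procedure stopped after level $\hat\tau$, with default action $x_{\hat\tau}$.

**The policy.** Split the agents into two halves. Each half runs Algorithm 2 for $t=1,2,4,\dots$, using only its own surveys. Each survey receives a slot of $9D\ell t$ rounds.

In one further slot at the end of the epoch, every agent runs from scratch the procedure learned by the *other* half, and adopts its default action. In all remaining rounds, agents play their adopted default action, which is arbitrary in the first epoch. Play ends at round $n$.

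Every epoch that starts has $t\le n$. There are at most $\ell$ epochs, $\ell$ levels per epoch, and $\ell$ surveys per calibration. So each half makes at most $G$ surveys and has enough agents for them. Epoch $t$ lasts $\lesssim t$ rounds. Lemma 6 shows that every experiment fits in its slot.

**Theorem 5.** If $P$ is within $W_2$-distance $\varepsilon$ of $\mathcal Q$, then CEP has regret $\lesssim m(\Psi_n(P)+\rho)$.

## 7 Regret Analysis for CEP

Until Section 7.5 we work in the truncated model. We condition on the survey results, so that procedures are fixed, and $\mathbb E$ refers to a fresh agent with $\theta\sim P$. Write
$$\Psi=\Psi_n(P),\qquad\eta=1/(20\ell),\qquad\Delta_Z(x)=\mathbb E[\Delta_\theta(x)\mid Z].$$

### 7.1 Cells and the case of a known population

**Lemma 6.** A procedure makes at most $D$ queries. For all $\theta,\theta'\in S(Z)$ and all $x$,
$$|\langle\theta-\theta',x\rangle|\le\sqrt{8Du(x)},\qquad|\langle\theta-\theta',z(x)\rangle|\le7\sqrt{Dt}.\tag{1}$$
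Moreover,
$$\mathbb E\min_x\frac{\Delta_Z(x)}{u(x)}\le9D\Psi.\tag{2}$$

*Proof.* Each query doubles $\det V$ and increases $\operatorname{tr}V$ by at most $n$. After $D+1$ queries we would have $2^{D+1}\le(1+(\ell+1)n)^d\le2^D$, which is impossible.

The identity matrix and each query contribute at most $4$ to $(\theta-\theta')^\top V(\theta-\theta')$. This form is therefore at most $8D$, and Cauchy–Schwarz gives the first bound in (1). The second follows from $u(x^0)\le2/t\le2u(x)$.

The record is a hint. Its posterior $\nu$ satisfies $1/n+w_\nu(x)^2\le9Du(x)$, which gives (2). ∎

**Proposition 7.** For $m=1$, we have $B_n(P)\le54\ell D^2\Psi+1$.

*Proof.* Take $t=n$ and repeatedly choose $x$ minimizing $\Delta_Z(x)/u(x)$. If $u(x)>1/n$, query it. Otherwise play it until the end.

There are at most $D+1$ steps. By (2), each has expected regret at most $3\ell\cdot9D\Psi$. Returning to Gaussian noise adds at most $2n\cdot2ne^{-\ell}\le1$. ∎

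### 7.2 Surveys and calibration

**Lemma 8.** With probability at least $1-e^{-\ell}$, a survey at scale $\gamma$ returns a population $\hat Q$ whose outcome law satisfies
$$H^2\lesssim\rho\gamma/n\tag{3}$$
relative to the outcome law under $P$. Also, $s_\gamma\lesssim m\rho/\gamma$.

*Proof.* Let $Q\in\mathcal Q$ satisfy $W_2(P,Q)\le\varepsilon$. An experiment uses $\lesssim n$ rounds. With Gaussian noise, its laws under $\theta$ and $\theta'$ have KL divergence $\lesssim n\|\theta-\theta'\|^2$. By convexity, its laws under $P$ and $Q$ satisfy $H^2\lesssim n\varepsilon^2$.

Truncation changes each law by $\lesssim1/n$ in total variation. The approximation error is thus $\lesssim\rho^2/n\le\rho\gamma/n$. The estimation error is $\lesssim L\gamma/(m\rho)\le\rho\gamma/n$.

For the last claim, every scale used satisfies $\gamma\lesss\sqrt n\le m\rho$, so rounding $s_\gamma$ up costs at most a factor $K$. ∎

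Call a survey *successful* if (3) holds, and assume this through Section 7.4.

Let $\hat{\mathbb E}$ denote expectation under $\hat Q$. The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz give, for every statistic $U$,
$$|\mathbb EU-\hat{\mathbb E}U|\le2H\sqrt{\mathbb EU^2}+\|U\|_\infty H^2,\tag{4}$$
where $\|U\|_\infty$ bounds $|U|$ under both laws.

Fix an epoch and define
$$a=t\,\mathbb E\Delta_\theta(x^0),\qquad\alpha=t\Delta_Z(x^0),\qquad c(x)=\langle\mathbb E[\theta\mid Z],z(x)\rangle .$$
We call $c(x)$ the true price. Every record in this epoch has $\mathbb E\alpha=a$. Since $c(x)=(\Delta_Z(x)-\Delta_Z(x^0))/u(x)$,
$$c(x)\le\frac{\Delta_Z(x)}{u(x)}\le c(x)+\alpha .\tag{5}$$

**Lemma 9 (Calibration).** Algorithm 1 returns prices satisfying
$$|\hat c(x)-c(x)|\le\eta|c(x)|+b/8+e\qquad\text{for all }x,\tag{6}$$
where $e=e(Z)\ge0$ and $\mathbb Ee\lesssim\rho$. In its experiment at scale $\gamma$, the two final probes have expected regret $\lesssim\gamma+a$.

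*Proof.* We show that (6) holds throughout the loop with $\gamma$ in place of $b$. Initially it holds with $e=0$, by (1).

Consider one iteration, and let $\hat c'$ denote the new prices. Put
$$f(x)=c(x)-\hat c'(x),\qquad\kappa^2=\sum_{i=1}^dp(x^i)f(x^i)^2.$$
When the two probes are made, let $Y$ be the first answer minus the second, divided by $u(x^i)$. Its conditional mean is $c(x^i)$ under $P$ and $\hat c'(x^i)$ under $\hat Q$. By (1), both $|f(x^i)|$ and $|Y-\hat c'(x^i)|$ are at most $9\sqrt{Dt}$.

Apply (4) to
$$U=\mathbf 1\{\text{the probes are made}\}\,f(x^i)\,(Y-\hat c'(x^i)).$$
Here $\hat{\mathbb E}U=0$. Writing $v=\mathbb E\kappa^2/d$, we have $\mathbb EU=v$ and $\mathbb EU^2\le81Dt\,v$. Hence
$$v\le18H\sqrt{Dt\,v}+81DtH^2 .$$
It follows that $v\lesssim tH^2$, and (3) gives $\mathbb E\kappa^2\lesssim\rho\gamma$.

The function $f$ is linear in $z(x)$. The spanner property and the AM–GM inequality give
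$$|f(x)|\le\frac{\sqrt d\,\kappa}{\sqrt{p(x)}}\le\frac\eta2\big(\gamma+|\hat c(x)|\big)+\frac{d\kappa^2}{2\eta\gamma}.$$
By the induction hypothesis, $|\hat c|\le2|c|+\gamma/8+e$. Therefore
$$|f(x)|\le\eta|c(x)|+\gamma/16+e',\qquad e'=\frac e2+\frac{d\kappa^2}{2\eta\gamma}.$$
This is the claim at scale $\gamma/2$. Since $\mathbb Ee'\le\frac12\mathbb Ee+K\rho$, the bound on $\mathbb Ee$ does not deteriorate over the iterations.

Finally, the induction hypothesis gives $p(x)|c(x)|\le3\gamma+2e$. By (5), the two probes cost at most $3\ell(2\alpha+|c(x^i)|)$, and they are made with probability $p(x^i)$. Taking expectations proves the last claim. ∎

### 7.3 Properties of a level

By Lemma 6, every record becomes inactive during each level. Its queries, cell and posterior then stay unchanged until the level ends.

For $Z_b$, we use $\hat\theta$, $\hat c$ and $e_b$ to denote the estimate, prices and error from the calibration at which it became inactive. Summing over the $D+1$ possible calibrations gives $\mathbb Ee_b\lesssim\rho$. Inactivity means that
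$$u(x)=1/t\quad\text{or}\quad\hat c(x)>b,\qquad\text{for every }x.\tag{7}$$
Since $\hat c(x_b)\le0$, we have $u(x_b)=1/t$. So $x_b$ is a valid default action for epoch $2t$.

**Lemma 10.** Let $F$ be an event determined before level $b$.

(a) The expected regret of the queries of level $b$, restricted to $F$, is $\lesssim b\,\mathbb P(F)+\rho+a$.

(b) At the record $Z_b$, we have $t\Delta_{Z_b}(x_b)\le\alpha+b+2e_b$.

(c) Every $\theta\in S(Z_b)$ satisfies $t\Delta_\theta(x_b)\le6\sqrt{Dt}+8Dt/b$.

*Proof.* A queried action has $\hat c\le b$, so $c\le2b+2e$ by (6). By (5), the query costs at most $3\ell(2b+2e+\alpha)$. Summing over $D+1$ steps proves (a).

Part (b) follows from (5), (6) and $\hat c(x_b)\le0$.

For (c), take any $x$. By (1) and $u(x_b)\le u(x)$,
$$\langle\theta,x-x_b\rangle\le2\sqrt{8Du(x)}-\langle\hat\theta,x_b-x\rangle .$$
If $u(x)=1/t$, this is at most $6\sqrt{D/t}$. Otherwise (7) gives
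$$\langle\hat\theta,x_b-x\rangle\ge\langle\hat\theta,x^0-x\rangle>b\,u(x).$$
The bound is then at most $\max_{u\ge0}(2\sqrt{8Du}-bu)=8D/b$. ∎

### 7.4 Choosing the price at which to stop

We first exhibit a good stopping rule that uses $P$. We then show that the learned rule is nearly as good.

**Lemma 11.** Some stopping rule $\tau^*$ satisfies
$$\mathbb E\tau^*\lesssim\rho+\Psi,\qquad t\,\mathbb E\Delta_\theta(x_{\tau^*})\le3\eta a+K(\rho+\Psi).$$

*Proof.* Call level $b$ *good* if, at the record $Z=Z_b$,
$$e_b\le b/8\qquad\text{and}\qquad\min_x\Delta_Z(x)/u(x)\le b/2.$$
Let $\tau^*$ be the first good level, or $b_{\max}$ if there is none. Markov's inequality and (2) give $b\,\mathbb P(\tau^*>b)\lesssim\rho+\Psi$. Since $\tau^*=\rho+\sum_{b<\tau^*}b$, the first claim follows.

At a good level, let $x'$ attain the minimum. Then $c(x')\le b/2$, so (6) gives $\hat c(x')<b$. By (7), $u(x')=1/t$, and hence $t\Delta_Z(x')\le b/2$.

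Put $N=t\Delta_Z(x_b)$. Both $x'$ and $x_b$ have $u=1/t$, so $c(x)=t\Delta_Z(x)-\alpha$ for both, and $\hat c(x_b)\le\hat c(x')$. Applying (6) twice,
$$N-b/2\le c(x_b)-c(x')\le\eta(N+\alpha)+\eta(b/2+\alpha)+b/2 .$$
Thus $N\le2b+3\eta\alpha$.

At level $b_{\max}\ge\sqrt t$, Lemma 10(c) gives $N\le14Db$ in any case. Take expectations at the stopped record, where $\alpha$ still has mean $a$. ∎

**Lemma 12.** The learned rule satisfies
$$t\,\mathbb E\Delta_\theta(x_{\hat\tau})+\mathbb E\hat\tau\le a/4+K(\rho+\Psi).$$

*Proof.* If there is only one level, then $\hat\tau=\tau^*$ and Lemma 11 applies. Otherwise every level satisfies $b<2\sqrt t$.

Let $J$ be the objective $\hat J$ with $P$ in place of every $\hat Q_b$. Given $\theta$ and $Z_b$, the variable $Y_b$ has mean $t\langle\theta,x_b-x_{b/2}\rangle$. The sum therefore telescopes:
$$J(\tau)=2\,\mathbb E\tau+t\,\mathbb E\Delta_\theta(x_\tau)-2\rho-t\,\mathbb E\Delta_\theta(x_\rho).\tag{8}$$
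The last two terms do not depend on $\tau$.

Fix a rule $\tau$ and a level $b>\rho$. The event $F=\{\tau\ge b\}$ is determined by $Z_{b/2}$. Put $U=\mathbf 1_F(b-Y_b)$.

By Lemma 10(c), both $t\Delta_\theta(x_b)$ and $t\Delta_\theta(x_{b/2})$ are at most $40Dt/b$. This holds under $P$ and under $\hat Q_b$. The noise in $Y_b$ is at most $2\sqrt t$ in absolute value. Hence $\|U\|_\infty\lesssim t/b$, and
$$\mathbb EU^2\lesssim t\,\mathbb P(F)+\frac tb\,\mathbb E\Big[\mathbf 1_F\big(t\Delta_\theta(x_b)+t\Delta_\theta(x_{b/2})\big)\Big]\lesssim\frac tb\big(b\,\mathbb P(F)+a+\rho\big).$$
The last step uses Lemma 10(b) at both levels.

The survey has $H^2\lesssim\rho b/t$, which cancels the factor $t/b$. By (4) and AM–GM,
$$|\mathbb EU-\hat{\mathbb E}U|\le K\sqrt{\rho\,(b\,\mathbb P(F)+a+\rho)}+K\rho\le\eta\big(b\,\mathbb P(F)+a\big)+K\rho .$$
Sum over the at most $\ell$ levels, using $\sum_{b\le\tau}b\le2\tau$. For every rule $\tau$,
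$$|J(\tau)-\hat J(\tau)|\le2\eta\,\mathbb E\tau+\eta\ell a+K\rho .$$
Apply this to $\hat\tau$ and to $\tau^*$. With (8) and $\hat J(\hat\tau)\le\hat J(\tau^*)+1$, we obtain
$$t\,\mathbb E\Delta_\theta(x_{\hat\tau})+\mathbb E\hat\tau\le t\,\mathbb E\Delta_\theta(x_{\tau^*})+3\,\mathbb E\tau^*+2\eta\ell a+K\rho .$$
Lemma 11 and $(3+2\ell)\eta\le1/4$ finish the proof. ∎

### 7.5 Proof of Theorem 5

**Default actions.** Let $a_t$ be the value of $a$ in epoch $t$. Then $a_1\le2$, and Lemma 12 gives
$$a_{2t}\le a_t/2+K(\rho+\Psi).$$
The factor $K$ here does not depend on $a_t$ or on $t$. Hence $a_t\lesssim\rho+\Psi$ and $\mathbb E\hat\tau\lesssim\rho+\Psi$ in every epoch.

Epoch $t$ lasts $\lesssim t$ rounds, and the default action has expected gap $a_t/t$. Default play therefore costs $\lesssim\rho+\Psi$ per agent in total.

**Learned procedures.** Apply Lemma 10(a) with $F=\{\hat\tau\ge b\}$ and sum over levels. Each epoch adds $\lesssim\rho+\Psi$ to the expected regret of the learned procedure. There are at most $\ell$ epochs, so all runs of learned procedures cost $\lesssim\rho+\Psi$ per agent.

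**Surveys.** An experiment at scale $\gamma$ runs the previous epoch's procedure, some levels $b\le\gamma$, and at most two further probes. By Lemmas 9 and 10, its expected regret is $\lesssim\gamma+\Psi$. It is run by $\lesssim m\rho/\gamma$ agents, and $\gamma\ge\rho$. Each of the at most $2G$ surveys thus costs $\lesssim m(\rho+\Psi)$.

**Independence and failures.** An agent in a survey is independent of the earlier surveys of its own half. Every agent is independent of the other half's surveys, since experiments start from scratch. So each of the estimates above applies conditionally on the surveys that define the procedure being run, provided that they succeeded.

Some survey fails with probability at most $2Ge^{-\ell}$. The Gaussian and truncated models can be coupled to agree except with probability $2mne^{-\ell}$. The regret never exceeds $2mn$, so these events contribute $\lesssim1$. Cutting play off at round $n$ only lowers the regret.

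**Few agents.** If $m<2G$, let each agent run the algorithm of [1], which has expected regret $\lesssim\sqrt n$. The joint regret is $\lesssim m\sqrt n\le\sqrt{2G}\sqrt{mn}\lesssim m\rho$.

**Compact action sets.** Run the algorithm on a finite $1/(4n)$-net of $\mathcal A$. This adds at most $m$ to the regret.

Replacing an action by its nearest net point raises $\Delta_\nu$ by at most $1/(4n)$. It lowers $1/n+w_\nu^2$ by at most a factor of $2$. The effective heterogeneity for the net is therefore at most $2\Psi+1/4$. ∎

### 7.6 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* In the first row, take a $1/n$-net of the pairs $(\mu,\Sigma)$, so that $L=O(d^2\ell)$ and $\varepsilon=1/n$.

In the second row, we may assume $k\le mn$, since otherwise the bound is trivial. Discretizing the atoms and weights gives $L=O(kd\ell)$ at $\varepsilon=1/n$.

In the third row, move all mass to an $\varepsilon/2$-net of $\mathcal B$, and round the weights to multiples of $1/\lceil16N/\varepsilon^2\rceil$, where $N$ is the size of the net. For $\varepsilon=6(mn)^{-1/(d+2)}$, we can take $N\le(mn)^{d/(d+2)}$, and then $L\lesssim N$.

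Theorem 5 gives the three upper bounds. The minimax lower bound follows from Theorem 4(a) and (b). ∎

*Proof of Proposition 3.* (a) Let $\hat x$ minimize $\Delta_\nu$, and let $\bar\theta$ be the mean of $\nu$. Choose $\theta$ in the support with $\Delta_\theta(\hat x)\ge\Delta_\nu(\hat x)$, and let $x$ be optimal for $\theta$. Then
$$w_\nu(x)+w_\nu(\hat x)\ge\langle\theta-\bar\theta,x-\hat x\rangle\ge\Delta_\nu(x)\ge\Delta_\nu(\hat x).$$
One of the two actions has $\Delta_\nu\le2w_\nu$, so $\psi_n(\nu)\le\sqrt n$. For the other bound, use $\psi_n(\nu)\le n\Delta_\nu(x)$ with $x$ optimal for $\mathbb E\theta$, and average over the hint.

(b) We use a two-point version of the rotation coupling of [16]. The hint consists of $r=\|\theta\|$ and a uniformly random orthonormal pair $(v_1,v_2)$. Given the hint,
$$\theta=r(v_1\cos\phi\pm v_2\sin\phi)$$
with a fair sign, where $r\sin^2\phi=\min\{r,1/(2\sqrt n)\}$. In these coordinates,
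$$\Delta_\nu(x)\ge\tfrac r2(\sin^2\phi+x_2^2),\qquad w_\nu(x)^2=4r^2x_2^2\sin^2\phi .$$
Hence $\psi_n(\nu)\ge\frac12nr\sin^2\phi\ge\frac14\min\{nr,\sqrt n\}$.

(c) Let $\theta,\theta'$ realize the diameter $\delta$ of the support of a posterior $\nu$, with $\|\theta\|\ge\|\theta'\|$. For $x=\theta/\|\theta\|$,
$$w_\nu(x)\ge\|\theta\|-\|\theta'\|\ge\delta/\lambda.$$
The optimal action of every parameter in the support is within $4\delta$ of $x$, so $\Delta_\nu(x)\le8\delta^2$. Thus $\psi_n(\nu)\le8\lambda^2$. ∎

## 8 Conclusion

For every bounded population and compact action set, $\Psi_n(P)$ determines the regret that remains when the population is known. Agents playing in parallel can reach that regret without knowing the population, at an additional cost of $\sqrt{Lmn}+m$. This answers both questions of [16], up to factors polynomial in the dimension and logarithmic in $mn$.

Three problems remain open. The first is the best power of $d$. The second is a polynomial-time implementation. The third is the exact learning cost of each individual family, since $\sqrt{Lmn}$ is shown to be optimal only in the worst case over families of entropy $L$.

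## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[3] K. Adusumilli, J. Gu, J. Tao. Empirical Bayes for compound adaptive experiments. arXiv:2609.17158, 2026.

[4] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.

[5] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.

[6] Y. Baraud, L. Birgé. Rho-estimators revisited: general theory and applications. Ann. Statist., 2018.

[7] H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: transfer learning across experiments. Management Science, 2022.

[8] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

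[9] S. Dasgupta. Analysis of a greedy active learning strategy. NeurIPS, 2004.

[10] A. Do, T. Nguyen-Tang, R. Arora. Multi-agent learning with heterogeneous linear contextual bandits. NeurIPS, 2023.

[11] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.

[13] A. Ghosh, A. Sankararaman, K. Ramchandran. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.

[14] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[15] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.

[16] B. Huang, R. Zhou, L. F. Yang, S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943, 2025.

[17] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Ann. Statist., 1987.

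[18] J. Qian, H. Hu, D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS, 2024.

[19] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.

[20] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. Operations Research, 2018.

[21] D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. Math. Oper. Res., 2022.

[22] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

[23] P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

[24] Z. Wang, C. Zhang, M. K. Singh, L. Riek, K. Chaudhuri. Multitask bandit learning through heterogeneous feedback aggregation. AISTATS, 2021.

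[25] J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

[26] Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.
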